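# Multi-Level Fine-Tuning Beyond the Kernel Regime: Exponential Savings from Coarse Solvers for a Transport Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Level Fine-Tuning (MLFT) learns a solution map by training one network on data from successively finer solvers. Coarse data are usually regarded as a cheap substitute for fine data. We show that they can make the difference between polynomial and exponential cost.

We first prove a convergence theorem for MLFT with feature learning. It assumes Gaussian inputs and solvers that are close to smooth, nondegenerate functions of a fixed number of unknown linear features. The features must vary slowly between levels, and the coarsest solver must have a full-rank linear component. A bottleneck network, trained by normalized stochastic gradient descent with level-dependent step sizes, then squares its relative feature error at each level and converges in polynomial time.

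The theorem applies to a transport equation with an unknown coupling, an initial wave of wavenumber $\omega$, and a hierarchy of pseudo-spectral solvers. For this problem, with $\omega^3$ random input coordinates, the optimal statistical query cost with $k$ levels, including the exact one, is $\exp(\Theta(\omega^{2/k}))$ up to polynomial factors. Exact data alone therefore have exponential cost, and polynomial cost requires about $2\log\omega/\log\log\omega$ levels. Fixed kernels, and telescoping sums of separately trained networks of polynomial norm, have exponential cost even with all levels. Assuming quantum hardness of lattice problems, no polynomial-time learner that tolerates small label errors succeeds with a bounded number of levels.

## 1. Introduction

### 1.1. Background

#### 1.1.1. Learning solution maps from a hierarchy of solvers

A regression network for a parametric partial differential equation is fitted to parameter–solution pairs computed by a numerical solver. Usually a hierarchy of solvers $f_1,\dots,f_L$ is available, and the aim is to approximate the finest one. Our running example is

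$$
\partial_t u+w(t)v(t)\,\partial_x u=0,\qquad u(x,0)=\sqrt2\cos\omega x,\qquad x\in\mathbb R/2\pi\mathbb Z,\quad \omega=2^L. \tag{1.1}
$$

The parameter $v$ is a step function on $[0,1]$ with independent Gaussian heights. The coupling $w$ is fixed and unknown to the learner. The solution map is $v\mapsto u(\cdot,1)$. The solver $f_l$ averages $v$ over a coarser time grid and applies the pseudo-spectral method with $3\cdot2^l$ spatial nodes. The solver $f_L$ is exact.

Li, Fan, and Ying [17] proposed MLFT, which fits a single network to $f_1$, then to $f_2$, and so on. They compared it with single-level training and with the Multi-Level Machine Learning Monte Carlo (ML2MC) method [18]. The latter fits a separate network to each difference $f_l-f_{l-1}$ and adds the results.

#### 1.1.2. What the coarse levels contribute

The experiments in [17] favor MLFT over both alternatives, and they improve as levels are added. Two explanations are offered there. Later levels should correct the errors of earlier ones, and the hierarchy should act as a curriculum that makes training easier. The analysis in [17] uses the Neural Tangent Kernel (NTK), where features are fixed and training is convex. It does not prove an advantage from either effect.

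Three questions remain. Does MLFT converge when the features are learned? How much better can it be than telescoping or single-level training? Are many levels ever necessary?

#### 1.1.3. An exponential separation

We answer the first question for a class of hierarchies with low-dimensional features. We answer the other two with (1.1). With $\omega^3$ input coordinates, the cost of reaching relative error $1/2$ is as follows.

| Method | Cost |
|---|---|
| MLFT on all $\log_2\omega$ levels | polynomial in $\omega$ |
| Best learner using exact data only | $\exp(\Theta(\omega^2))$ |
| Best learner using $k$ levels, including the finest ($k$ fixed) | $\exp(\Theta(\omega^{2/k}))$ |
| ML2MC on all levels, with networks of polynomial norm | at least $\exp(c\omega)$ |
| Any fixed kernel, on all levels | at least $\exp(c\omega^2)$ |

The first row holds for samples, running time, and statistical query cost. The next three concern statistical query cost, which models gradient training at finite precision with any architecture and loss. The last row counts samples. All lower bounds assume randomly drawn inputs, as in [17].

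In this example every coarse solver is aliased, and is in fact orthogonal to the exact solution map. It has no value as an approximation of that map. It does, however, depend on nearly the same feature of $v$ at a lower frequency. Each level locates this feature accurately enough for gradient descent to work at the next.

### 1.2. Related work

Multi-level Monte Carlo [12] and its counterparts for regression [13, 18] save work because level differences are small. In the usual regime of algebraic rates, they improve the exponent of a polynomial cost. Setinek et al. [21] report substantial empirical savings from mixing fidelities, including an experiment in which many resolutions outperform two. Sequential training with a fixed kernel is analyzed in [16, 17].

Provable benefits of curricula are known for parities under changing input distributions [1, 9] and for progressive distillation [19]. Closest in spirit is the work of Wang et al. [24]. They train transformers on compositions of doubling length and prove a statistical query lower bound for the final task alone. In our setting the intermediate tasks come from a standard discretization, and we determine the cost for every subset of levels containing the finest.

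Networks with a linear bottleneck and a trained link function are studied through population gradient flows in [4, 20]. Our first training step follows the one-step method of [2, 10]. The later steps train both layers on finite samples while the link and the features change. Their analysis uses a variant of the tangential cone condition [14]. The progression through wavelengths is related to frequency continuation and multi-level iterations for inverse problems [8, 11].

The difficulty of learning a single high-frequency ridge function is known [3, 22, 23]. Our lower bounds build on these ideas, on the statistical query model [5], on continuous learning with errors [6, 23], and on dimension arguments for kernels [15]. Our matching statistical query algorithm is a form of successive phase estimation [7]. To our knowledge, the separation of fine-tuning from telescoping and the dependence of the cost on the solver levels are new.

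### 1.3. Contribution

1. We prove polynomial-time convergence of MLFT with feature learning under Assumption 2.1, and show that each level squares the relative feature error (Section 3).
2. For (1.1), we show that the statistical query cost is exponential in the square of the largest refinement ratio between the levels used (Section 4.1).
3. For the same problem, we separate MLFT from single-level training, ML2MC, and kernels. Under a lattice assumption, we exclude all noise-tolerant polynomial-time learners with boundedly many levels (Section 4.1).
4. For a convergent discretization with discontinuous data, we show that fitting the differences in ML2MC by correlation queries has exponential cost, while MLFT remains polynomial (Section 4.2).

Proofs are given in Appendix A.

## 2. Algorithm

We write $|\cdot|$ for Euclidean and Frobenius norms. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the standard Gaussian measure. The number $r$ of features is fixed. Constants $C,C_0,C_1,\dots\ge1$ depend only on $r$, and the unnumbered constant $C$ may change from line to line.

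### 2.1. Levels and data

The solvers are maps $f_l:\mathbb R^n\to\mathbb R^N$, with restriction and interpolation already included. A sample at level $l$ is a pair $(v,f_l(v))$ with a fresh input $v\sim\mathcal N(0,I_n)$.

Let $\mathrm{St}$ be the set of $n\times r$ matrices with orthonormal columns. We measure the distance between their column spaces by

$$
\operatorname{dist}(W,W')=\min_{O\in O(r)}|W-W'O|\le\sqrt2\,|(I-WW^{\mathsf T})W'|. \tag{2.1}
$$

The inequality follows from $1-\cos\phi\le\sin^2\phi$ for each principal angle $\phi$.

**Assumption 2.1.** There are matrices $W_l\in\mathrm{St}$, twice continuously differentiable functions $g_l:\mathbb R^r\to\mathbb R^N$, and numbers

$$
0<\mu_1\le\dots\le\mu_L,\qquad 0<\rho_l=2^{1-l}\rho_1\le1,\qquad \Lambda_l=\mu_l/\rho_l,\qquad \zeta_l\ge0
$$

with the following properties.

- **(A1)** The quantities $|f_l|$, $|g_l|$, $|Dg_l|$, and $|D^2g_l|$ are at most $\Lambda_l$ everywhere. Moreover,
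$$
\mathrm E[Dg_l^{\mathsf T}Dg_l]\succeq\mu_l^2I_r,\qquad \|f_l-g_l(W_l^{\mathsf T}\cdot)\|\le\zeta_l.
$$
- **(A2)** We have $\zeta_l\le c_\star\mu_l\rho_l$ for all $l$, and $\operatorname{dist}(W_{l-1},W_l)\le c_\star\rho_l$ for $l\ge2$.
- **(A3)** All $r$ singular values of $\mathrm E[Dg_1]$ are at least $\mu_1$.

The constant $c_\star>0$ depends only on $r$ and is fixed in the proof of Theorem 3.3.

One may read $\mu_l$ as the slope of the solver and $\rho_l$ as its wavelength in parameter space. Condition (A2) lets the features move by a small fraction of a wavelength per level, as they do under a first-order discretization. Only the coarsest solver needs a linear component. The links $g_l$ are unknown, and consecutive links need not be close.

### 2.2. Multi-Level Fine-Tuning algorithm

We use the same network at all levels:

$$
\mathsf{NN}(v)=A\,\psi(W^{\mathsf T}v).
$$

Both the bottleneck $W$ and the output layer $A$ are trained. The middle layer $\psi$ consists of fixed Fourier features.

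To define it, take an integer $K\ge1$ and put $\chi(z)=(1+|z|^2)^{1/2}$. Consider the real trigonometric orthonormal basis of $L^2([-\pi K,\pi K]^r)$, extended periodically. For each basis function $\phi$ whose frequency $k\in K^{-1}\mathbb Z^r$ satisfies $|k|\le K$, the vector $\psi$ has a component $\chi^r\phi/(1+|k|^2)$. There are at most $CK^{2r}$ components.

**Lemma 2.2.** There is a constant $C_0$ such that the following hold.

(a) For $j=0,1,2$, we have $|D^j\psi|\le C_0K^r\chi^r$ and $\|\chi^3D^j(A\psi)\|\le C_0|A|$.

(b) If $g\in C^2$ and $|g|,|Dg|,|D^2g|\le\Lambda$, then some $A_\star$ satisfies $|A_\star|\le C_0\Lambda$ and $\|A_\star\psi-g\|\le C_0\Lambda/K^2$.

(c) We have $D\psi(0)^{\mathsf T}\psi(0)=0$ and $D\psi(0)^{\mathsf T}D\psi(0)=\nu I_r$, where $\nu\ge(2\pi K)^{-r}/2$.

A training step at level $l$ averages the gradient of $\frac12|\mathsf{NN}(v)-f_l(v)|^2$ over a fresh batch. We allow an additive error $\xi$, which may depend on the past and on this batch, subject to

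$$
\mathrm E\big[|\xi|^2\mid\text{past}\big]\le\tau^2(1+|A|^2). \tag{2.2}
$$

Ordinary stochastic gradient descent has $\tau=0$. Writing the resulting gradient as $G=(G^A,G^W)$, the update is

$$
A\leftarrow A-\eta_AG^A,\qquad W\leftarrow\operatorname{polar}\big(W-\eta_W\Pi_WG^W\big).
$$

Here $\Pi_WX=X-\frac12W(W^{\mathsf T}X+X^{\mathsf T}W)$, which for $W\in\mathrm{St}$ is the orthogonal projection onto the tangent space. The matrix $\operatorname{polar}(X)\in\mathrm{St}$ satisfies $X=\operatorname{polar}(X)(X^{\mathsf T}X)^{1/2}$. For $r=1$ it is the normalization of $X$ to unit length.

**Algorithm 1 (MLFT).**

1. Set $W=0$. Give $A$ independent, identically distributed centered Gaussian entries with $\mathrm E|A|^2=\Lambda_1^2/100$.
2. Take one step at level $1$, with a large batch and $(\eta_A,\eta_W)=(0,1)$.
3. For $l=1,\dots,L$, take $M_l$ steps at level $l$ with batch size one, starting from the current weights.
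4. Return the last iterate.

As in [17], no weights are reset or frozen during fine-tuning. Unlike in [17], the step sizes depend on the level. At the finest level they are changed logarithmically many more times.

### 2.3. Competing algorithms

ML2MC returns $\sum_l\mathsf{NN}_l$. The network $\mathsf{NN}_l$ is trained separately, from its own initialization, on samples of $f_l-f_{l-1}$, where $f_0=0$.

To cover arbitrary architectures and losses, we use statistical queries. In our examples $|f_l|\le1$. A *learner on the levels* $S\subseteq\{1,\dots,L\}$ adaptively chooses at most $q\ge1$ functions $\phi(v,(u_l)_{l\in S})$. Each must satisfy $|\phi|\le F(v)$ whenever all $|u_l|\le1$, for some $F$ with $\|F\|\le1$. The learner receives

$$
\mathrm E\,\phi\big(v,(f_l(v))_{l\in S}\big)
$$

up to an error $\tau\le1/2$. Its *cost* is $q/\tau^2$.

After scaling, a coordinate of a loss gradient is such a query. For the square loss with target $f$, the data enter only through *correlation queries* $\langle\phi,f\rangle$ with $\|\phi\|\le1$.

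## 3. Analysis

### 3.1. Error correction at one level

The first theorem shows that fine-tuning acts on the feature error like a Newton step.

**Theorem 3.1.** Suppose that level $l$ satisfies (A1). Let $\delta,p\in(0,1]$, with $\zeta_l\le\Lambda_l\delta^2$ and $K^2\ge C_0/\delta^2$. Put

$$
\Xi=2+K+\Lambda_l+\Lambda_l^{-1}+\delta^{-1}+p^{-1}.
$$

Start from $W\in\mathrm{St}$ with $\operatorname{dist}(W,W_l)\le\delta$ and from any $A$ with $|A|\le5C_0\Lambda_l$. If $M\ge n\Xi^C$ and $\tau\le\Xi^{-C}$, then $M$ steps with suitable constant step sizes give, with probability at least $1-p$,

$$
\|\mathsf{NN}-f_l\|\le C_1\Lambda_l\delta^2,\qquad
\frac{\operatorname{dist}(W,W_l)}{\rho_l}\le C_1\Big(\frac{\delta}{\rho_l}\Big)^2,\qquad
|A|\le10C_0\Lambda_l.
$$

The initial network need not approximate $f_l$. Only its features have to be accurate.

### 3.2. Convergence over all levels

The large first step provides the initial features.

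**Lemma 3.2.** Suppose that level $1$ satisfies (A1) and (A3). Let $s>0$ satisfy $s\ge\zeta_1$, and put $\Xi=2+K+\Lambda_1+\Lambda_1^{-1}+s^{-1}$. If the first batch has at least $n\Xi^C$ samples and $\tau\le\Xi^{-C}N^{-1/2}$, then after step 2 of Algorithm 1, with probability at least $0.97$,

$$
|A|\le\Lambda_1,\qquad \operatorname{dist}(W,W_1)\le C_2s/\mu_1.
$$

Combining the two results gives the convergence theorem.

**Theorem 3.3.** Let Assumption 2.1 hold. For $\varepsilon\in(0,1)$, put $\Gamma=2+\Lambda_L+\mu_1^{-1}+\varepsilon^{-1}$. There are $K\le\Gamma^C$ and a training schedule, both independent of the unknown $W_l$ and $g_l$, for which Algorithm 1 uses at most $n\Gamma^C$ samples and satisfies

$$
\|\mathsf{NN}-f_L\|\le C\zeta_L+\varepsilon
$$

with probability at least $0.9$. Its running time is polynomial in $n$, $N$, and $\Gamma$. The error bound holds for every $\tau\le\Gamma^{-C}N^{-1/2}$ in (2.2). It also holds with larger batches or population gradients.

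By Lemma 2.2(a), condition (2.2) accommodates label errors of sufficiently small inverse-polynomial size. It also accommodates gradients computed from statistical queries with such a tolerance. Thus MLFT succeeds in the same models in which we prove lower bounds.

## 4. Applications

Consider the more general equation

$$
\partial_tu+w(t)v(t)\,\partial_xu=\mathcal F(u),\qquad x\in\mathbb R/2\pi\mathbb Z,\quad t\in[0,1],
$$

where $\mathcal F$ commutes with translations. Examples are $\mathcal F=0$ and the viscous Burgers operator.

Let $m\ge3$, $\omega=2^L$, and $n=m\omega$. Identify the step functions on $n$ equal time cells with $\mathbb R^n$ through an orthonormal basis of $L^2(0,1)$. For $0\le l\le L$, let $P_l$ average over $m2^l$ equal cells. For $0<\beta\le1$, the admissible couplings are

$$
\mathcal W_\beta=\big\{w\in\mathbb R^n:\ |P_0w|=1,\ \ |(P_l-P_{l-1})w|\le\beta2^{-l}\ \text{ for }1\le l\le L\big\}.
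$$

The second condition says that the averages of $w$ converge at first order.

The level-$l$ solver replaces $v$ by $P_lv$ and evolves a trigonometric polynomial of degree at most $2^l$ by the Fourier–Galerkin method, exactly in time. The Galerkin projection commutes with translations, so a moving frame removes the drift. Hence

$$
f_l(v)=U_l(\,\cdot-P_lw\cdot v), \tag{4.1}
$$

where $U_l$ is the output for $v=0$. Outputs carry the norm $|U|^2=\frac1{2\pi}\int U^2\,dx$, and $N=2\omega+1$.

**Corollary 4.1.** There is an absolute constant $\beta_\star\in(0,1]$ with the following property. Put $a_l=\max_{j\le l}\max(|U_j|,|U_j'|)$, and suppose that $0<a_l\le\lambda|U_l'|$ for all $l$. If $\beta\le\beta_\star/\lambda$, then for every $w\in\mathcal W_\beta$ the hierarchy (4.1) satisfies Assumption 2.1 with

$$
r=1,\qquad\zeta_l=0,\qquad\Lambda_l=2^{l+2}a_l,\qquad\mu_l=e^{-8}a_l/\lambda.
$$

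Both examples below have $\mathcal F=0$ and $\lambda=1$. We fix $\beta\in(0,\beta_\star]$. In both, Theorem 3.3 shows that MLFT reaches error $\varepsilon$ with at most $n(\omega/\varepsilon)^C$ samples. The lower bounds are expressed through

$$
\kappa(\gamma)=64\exp\big(-\min(m,\gamma^2)/16\big).
$$

### 4.1. Transport equation with oscillatory initial values

We return to (1.1). The pseudo-spectral method interpolates the initial value at the nodes $x_j=2\pi j/(3\cdot2^l)$. Since $2^{L-l}\equiv\pm1\pmod3$, we have $\cos\omega x_j=\cos2^lx_j$. Therefore

$$
f_l(v)(x)=\sqrt2\cos\big(2^l(x-P_lw\cdot v)\big),\qquad\|f_l\|=1. \tag{4.2}
$$

For the lower bounds we draw the coupling as

$$
w=\bar w+\beta\sum_{l=1}^L2^{-l}y_l. \tag{4.3}
$$

Here $\bar w\equiv1$. The $y_l$ are independent, and each is uniform on the unit sphere of a fixed $m$-dimensional subspace of the range of $P_l-P_{l-1}$. Thus $w\in\mathcal W_\beta$.

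For a set $S$ of levels, define its *largest refinement ratio* by

$$
Q(S)=\max\big\{2^{l'-l}:\ l<l'\text{ are consecutive elements of }S\cup\{0,L\}\big\}.
$$

A learner *succeeds* if, for every $w\in\mathcal W_\beta$ and every valid way of answering its queries, its output $\hat f$ satisfies $\|\hat f-f_L\|\le1/2$ with probability at least $1/2$.

**Theorem 4.2.** Consider the hierarchy (4.2), and let $Q=Q(S)$.

(a) For every learner on $S$, there is a valid way of answering its queries such that, for $w$ drawn from (4.3) and every $\tau'>0$,

$$
\Pr\big(|\langle\hat f,f_L\rangle|>\tau'\|\hat f\|\big)\le\Big(\frac q{\tau^2}+\frac1{\tau'^2}\Big)\kappa(\beta Q/2).
$$

In particular, success requires cost at least $1/(4\kappa(\beta Q/2))$.

(b) If $L\in S$, some learner on $S$ succeeds at cost at most $Ln(n+1)e^{6Q^2}$.

Each network in ML2MC sees at most two levels, so part (a) applies to it even when the whole sum uses all of them.

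**Corollary 4.3.** Let $m=\omega^2$ in (4.2).

(a) For $1\le k\le L$, the least cost of success with $k$ levels, including the finest, lies between

$$
2^{-8}\exp\big(\beta^2\omega^{2/k}/64\big)\qquad\text{and}\qquad\omega^8\exp\big(24\,\omega^{2/k}\big).
$$

Hence $(2+o(1))\log\omega/\log\log\omega$ levels are necessary and sufficient for polynomial cost.

(b) Suppose that each network in ML2MC is produced by a separate statistical query learner and has norm bounded by a fixed polynomial in $\omega$. If their sum succeeds, then for large $\omega$ one of these learners has cost at least $e^{c\omega}$, where $c>0$ depends only on $\beta$.

The next theorem shows that feature learning is necessary, and that it must continue almost to the finest level.

**Theorem 4.4.** Draw $w$ from (4.3), and fix $0\le l<L$. Suppose that

$$
\hat f\in\hat f_0+\operatorname{span}\{\Theta(\cdot,v_i)u:\ 1\le i\le M,\ u\in\mathbb R^N\}\subseteq L^2,
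$$

where the kernel $\Theta$, the function $\hat f_0$, and the inputs $v_i$ depend on $w$ only through $P_lw$. Whatever labels are used to choose $\hat f$,

$$
\mathrm E\|\hat f-f_L\|^2\ge1-(MN+1)\,\kappa(\beta2^{L-l-1}).
$$

The case $l=0$ includes MLFT in the NTK regime. The case $l\ge1$ covers kernels learned on the first $l$ levels and then frozen.

Statistical query bounds do not cover every algorithm that inspects individual samples. For such algorithms we have a conditional result.

**Theorem 4.5.** Assume that no polynomial-time quantum algorithm approximates the lattice problem GapSVP within polynomial factors. Let $m=\omega^2$, fix $a\in(0,1]$ and $b>0$, and put $\tau=\omega^{-b}$. For the hierarchy (4.2), no randomized polynomial-time algorithm does all of the following for every large $L$.

1. It selects a set $S$ with $Q(S)\ge\omega^a$.
2. It receives independent, identically distributed samples $(v,(u_l)_{l\in S})$, with $v$ standard Gaussian and $|u_l-f_l(v)|\le\tau$.
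3. For every $w\in\mathcal W_\beta$ and every such sample distribution, it returns with probability at least $\tau$ a circuit $\hat f$ with $|\hat f|\le1$ and $\langle\hat f,f_L\rangle\ge\tau$.

Consequently, under these label errors, no polynomial-time learner on a bounded number of preselected levels reaches error $1/2$ with probability $1/2$ for all $w\in\mathcal W_\beta$. Neither does ML2MC with polynomial-time training and polynomially bounded network outputs.

### 4.2. Transport equation with discontinuous initial values

Telescoping can also fail for a convergent hierarchy without aliasing. Take $u(x,0)=\operatorname{sign}(\sin x)$, and let $U_l$ be its Fourier sum of degree at most $2^l$. Subtracting consecutive solvers then removes the low frequencies from which the square loss could learn the feature.

**Theorem 4.6.** Draw $w$ uniformly from the unit sphere of the range of $P_0$, and fix $1\le l_0<L$. Suppose that the networks $\mathsf{NN}_l$ with $l>l_0$ are computed from a total of $q$ correlation queries to their targets $f_l-f_{l-1}$, with tolerance $\tau\le1/2$. There is a valid way of answering such that

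$$
\Big\|\sum_{l>l_0}\mathsf{NN}_l-(f_L-f_{l_0})\Big\|>\frac14\,2^{-l_0/2}
$$

with probability at least $1-(q+1)\tau^{-2}\kappa(2^{l_0})$.

The left side is the error of ML2MC when its first $l_0$ networks are exact. It is always at most the sum of the errors of the individual networks.

For $\omega^{-1/2}\le\varepsilon\le1/8$, choose the largest $l_0$ with $2^{l_0}\le1/(16\varepsilon^2)$. Bringing the sum of the errors down to $\varepsilon$ with probability $1/2$ then costs at least $2^{-8}\exp(c\min(m,\varepsilon^{-4}))$, for an absolute $c>0$. MLFT uses the same kind of query and has cost polynomial in $m$, $\omega$, and $1/\varepsilon$.

## 5. Conclusion

Under Assumption 2.1, MLFT corrects its features at every level and converges in polynomial time. For an oscillatory transport problem, this gives an exponential advantage in statistical query cost over exact data, any bounded number of levels, and telescoping. It also gives an exponential advantage in samples over kernels. The curriculum effect suggested in [17] can therefore decide whether a solution map is efficiently learnable.

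The convergence theorem is restricted to Gaussian inputs, a fixed number of linear features, and the network of Section 2.2. We have not optimized its polynomial bounds, and we do not show that the sample counts decrease with the level. The lower bounds do not apply to learners that choose the solver inputs. Extending the error correction to nonlinear features remains open.

## Appendix A. Proofs of theorems

### A.1. The feature layer

**Proof of Lemma 2.2.** Let $\Omega=[-\pi K,\pi K]^r$. We can write $A\psi=\chi^rp$, where $p$ is a trigonometric polynomial with $|A|=\|(1-\Delta)p\|_{L^2(\Omega)}$. In particular, $\|D^jp\|_{L^2(\Omega)}\le|A|$ for $j\le2$.

The periodization of $\chi^{2r+6}$ times the Gaussian density is bounded uniformly in $K$. Hence every periodic function $h$ satisfies

$$
\|\chi^{r+3}h\|\le C\|h\|_{L^2(\Omega)}. \tag{A.1}
$$

Also $|D^j\chi^{\pm r}|\le C\chi^{\pm r}$ for $j\le2$. The product rule gives the second bound in (a). It also bounds each component of $D^j\psi$ by $C\chi^r$, which gives the first.

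For (b), fix a smooth cutoff $0\le\varphi\le1$ that equals one on the unit ball and vanishes outside the ball of radius two. Let $h$ be the periodic extension of $\varphi(z/K)\chi(z)^{-r}g(z)$. Since $\chi^{-r}\in L^2(\mathbb R^r)$, we have $\|(1-\Delta)h\|_{L^2(\Omega)}\le C\Lambda$.

Let $p$ be the truncation of $h$ to frequencies $|k|\le K$, and define $A_\star$ by $A_\star\psi=\chi^rp$. Then $|A_\star|\le C\Lambda$, and (A.1) gives $\|\chi^r(p-h)\|\le C\Lambda/K^2$. The function $\chi^rh-g$ vanishes for $|z|\le K$ and is bounded by $2\Lambda\chi^{r+2}/K^2$ elsewhere. This proves (b).

For (c), the sine components vanish at zero, and the other components have zero gradient there. Moreover,

$$
D\psi(0)^{\mathsf T}D\psi(0)=(2\pi K)^{-r}\sum_{k\in K^{-1}\mathbb Z^r,\ |k|\le K}\frac{kk^{\mathsf T}}{(1+|k|^2)^2}.
$$

By symmetry this is a multiple of the identity. The terms $k=\pm(1,0,\dots,0)$ give the bound on $\nu$. ∎

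### A.2. Training at one level

Assume the hypotheses of Theorem 3.1. Write $f=f_l$, $\Lambda=\Lambda_l$, $\mu=\mu_l$, and $s=\Lambda\delta^2$.

Choose an orthogonal matrix $O$ such that $W_\star=W_lO$ is within $\delta$ of the initial $W$ in Frobenius norm, and set $g_\star=g_l(O\,\cdot)$. The pair $(W_\star,g_\star)$ still satisfies (A1). Lemma 2.2(b) provides $A_\star$ with

$$
|A_\star|\le C_0\Lambda,\qquad\|A_\star\psi-g_\star\|\le s,\qquad\|f-g_\star(W_\star^{\mathsf T}\cdot)\|\le s. \tag{A.2}
$$

Write $\theta=(A,W)$, $\theta_\star=(A_\star,W_\star)$, $e=\mathsf{NN}-f$, and $J(\theta)=\frac12\|e\|^2$. Let $\Pi$ act as the identity on the $A$ component and as $\Pi_W$ on the $W$ component.

**Lemma A.1.** If $W\in\mathrm{St}$, $|W-W_\star|\le3\delta$, and $|A|\le10C_0\Lambda$, then

$$
\langle\Pi\nabla J(\theta),\theta-\theta_\star\rangle\ge\tfrac14\|e\|^2-C_3s^2, \tag{A.3}
$$

$$
\mu\operatorname{dist}(W,W_\star)\le\sqrt2\,(\|e\|+10s). \tag{A.4}
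$$

**Proof.** Put $g=A\psi$, $X=W_\star-W$, $z=W^{\mathsf T}v$, and $z_\star=W_\star^{\mathsf T}v$. Decompose $W_\star=WR+Y$, where $R=W^{\mathsf T}W_\star$ and $Y=(I-WW^{\mathsf T})W_\star$. Then $z_\star=R^{\mathsf T}z+Y^{\mathsf T}v$, and $Y^{\mathsf T}v$ is independent of $z$. For every $n\times r$ matrix $T$,

$$
\mathrm E\big[|T^{\mathsf T}v|^2\mid z\big]\le|T|^2\chi(z)^2. \tag{A.5}
$$

Since $\mathrm E|X^{\mathsf T}v|^4\le3|X|^4$, the Taylor remainder

$$
\mathcal R=g_\star(z_\star)-g_\star(z)-Dg_\star(z)X^{\mathsf T}v
$$

satisfies $\|\mathcal R\|\le\Lambda|X|^2\le9s$.

*Proof of (A.4).* The function $g(z)-g_\star(z_\star)+\mathcal R$ has norm at most $\|e\|+10s$. It equals a function of $z$ minus $Dg_\star(z)Y^{\mathsf T}v$, and these two terms are orthogonal. By (A1),

$$
\|Dg_\star(z)Y^{\mathsf T}v\|^2=\operatorname{tr}\big(\mathrm E[Dg_\star^{\mathsf T}Dg_\star]\,Y^{\mathsf T}Y\big)\ge\mu^2|Y|^2.
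$$

Now apply (2.1).

*The derivative of the link.* Let $\bar g(z)=\mathrm E[g_\star(z_\star)\mid z]$. Jensen's inequality gives $\|g-\bar g\|\le\|e\|+s$. Since $R$ is a contraction, the first two derivatives of $\bar g$ are bounded by $\Lambda$. Furthermore, $D\bar g=\mathrm E[Dg_\star(z_\star)\mid z]R^{\mathsf T}$ and $|R-I|\le|X|$. By (A.5),

$$
|D\bar g-Dg_\star|\le2\Lambda|X|\chi.
$$

For $\phi=g-\bar g$, Gaussian integration by parts and Lemma 2.2(a) give

$$
\|\chi D\phi\|^2=-\mathrm E\big[\phi\cdot\big(\chi^2\Delta\phi+(2-\chi^2)D\phi\,z\big)\big]\le C\Lambda\|\phi\|.
$$

Consequently,

$$
\|\chi D(g-g_\star)\|\le C\sqrt{\Lambda(\|e\|+s)}+C\Lambda|X|. \tag{A.6}
$$

*Proof of (A.3).* Put $T=\Pi_WX$. The identity $W_\star^{\mathsf T}W_\star=I$ gives $T=X+\frac12WX^{\mathsf T}X$. Hence $|T-X|\le|X|^2/2$. Also $|T|\le|X|$.

The left side of (A.3) equals $\langle e,\ell\rangle$, where $\ell=(A-A_\star)\psi(z)-Dg(z)T^{\mathsf T}v$. Direct expansion gives

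$$
\ell-e=[g_\star(z)-A_\star\psi(z)]+[f-g_\star(z_\star)]+\mathcal R+Dg_\star(z)(X-T)^{\mathsf T}v-D(g-g_\star)(z)T^{\mathsf T}v.
$$

By (A.2) and the bounds above, the first four terms have total norm at most $Cs$. By (A.5) and (A.6), the last has norm at most

$$
C\sqrt{s(\|e\|+s)}+Cs\le\tfrac12\|e\|+Cs.
$$

Therefore $\langle e,\ell\rangle\ge\frac12\|e\|^2-Cs\|e\|$, which implies (A.3). ∎

**Proof of Theorem 3.1.** Set $D_A=6C_0\Lambda$ and $D_W=2\delta$. Choose

$$
\eta=\frac1{4C_3s^2M},\qquad\eta_A=\eta D_A^2,\qquad\eta_W=\eta D_W^2,
$$

and define

$$
V=\frac{|A-A_\star|^2}{D_A^2}+\frac{|W-W_\star|^2}{D_W^2}.
$$

Initially $V\le5/4$. Lemma A.1 applies whenever $V\le9/4$. Let $\sigma$ be the first time at which $V_t>9/4$, or $M$ if there is no earlier such time.

*One step.* If $T$ is tangent at $W$, then $(W-T)^{\mathsf T}(W-T)=I+T^{\mathsf T}T$. Thus $\operatorname{polar}(W-T)$ is the Euclidean projection of $W-T$ onto the convex set of contractions. This projection does not increase the distance to any point of $\mathrm{St}$, and it moves $W-T$ by at most $|T|^2/2$. For $t<\sigma$, (A.3) therefore gives

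$$
V_{t+1}\le V_t-\frac\eta2\|e_t\|^2+\frac1{2M}+x_t, \tag{A.7}
$$

where

$$
x_t=-2\eta\langle G_t-\nabla J(\theta_t),\Pi(\theta_t-\theta_\star)\rangle+\eta^2(D_A^2+D_W^2)|G_t|^2.
$$

Next consider the convex set on which $|A|\le10C_0\Lambda$ and $W$ is a contraction. Along a unit direction $(\dot A,\dot W)$, the network and its first two derivatives are bounded by $\Xi^C\chi(W^{\mathsf T}v)^r(1+|\dot W^{\mathsf T}v|^2)$. Hence the gradient of $J$ and the operator norm of its Hessian are at most $\Xi^C$ on this set.

Let $\mathsf D=\operatorname{diag}(D_A^2,D_W^2)$, and note that $\mathsf D\Pi$ is positive semidefinite. If $V_t,V_{t+1}\le9/4$, Taylor's theorem gives

$$
J(\theta_{t+1})\le J(\theta_t)+x_t', \tag{A.8}
$$

where

$$
x_t'=-\eta\langle G_t-\nabla J(\theta_t),\mathsf D\Pi\nabla J(\theta_t)\rangle+\Xi^C\eta^2|G_t|^2.
$$

*Accumulated noise.* The gradient for one sample is $\big(e(v)\psi(z)^{\mathsf T},\ v\,e(v)^{\mathsf T}AD\psi(z)\big)$. Before time $\sigma$ its second moment is at most $n\Xi^C$. The difference $G_t-\nabla J(\theta_t)$ is a martingale difference plus the error in (2.2). We apply Doob's inequality to the martingale part and bound the other terms in absolute value. This gives

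$$
\mathrm E\max_{t\le\sigma}\Big(\Big|\sum_{i<t}x_i\Big|+\Big|\sum_{i<t}x_i'\Big|\Big)
\le\Xi^C\big(\eta\sqrt{nM}+\eta M\tau+\eta^2nM\big).
$$

Since $\eta M\le\Xi^6$, the right side is at most $\Xi^C(\sqrt{n/M}+\tau+n/M)$. Take the exponent in the hypotheses on $M$ and $\tau$ large enough. By Markov's inequality, with probability at least $1-p$ all these partial sums are at most $\min(1/2,s^2)$ in absolute value. We work on this event.

*The last iterate.* Summing (A.7) gives $V_\sigma\le5/4+1/2+1/2=9/4$. Thus $\sigma=M$, and $V_t\le9/4$ throughout. In particular, $|A|\le10C_0\Lambda$ at the end.

The same sum gives $\frac\eta2\sum_{t<M}\|e_t\|^2\le9/4$. Some $t_0<M$ therefore has $J(\theta_{t_0})\le9C_3s^2$. Summing (A.8) from $t_0$ gives $J(\theta_M)\le(9C_3+2)s^2$. This is the claimed error bound. The bound on the features follows from (A.4), since $s/\mu=\delta^2/\rho_l$. ∎

### A.3. Initialization and passage between levels

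**Proof of Lemma 3.2.** By Lemma 2.2(c), the matrix $B=AD\psi(0)$ has independent $\mathcal N(0,\varsigma^2)$ entries with $\varsigma\ge\Xi^{-C}N^{-1/2}$, and it is independent of $A\psi(0)$. At $W=0$, the gradient in $W$ for one sample is $v(A\psi(0)-f_1(v))^{\mathsf T}B$.

Put $H=\mathrm E[Dg_1]$. Gaussian integration by parts and Bessel's inequality give

$$
\mathrm E[vf_1(v)^{\mathsf T}]=W_1H^{\mathsf T}+Z,\qquad|Z|\le\zeta_1.
$$

Hence $-G^W=W_1H^{\mathsf T}B+Y$, where $Y$ consists of $ZB$, the sampling error, and the error in (2.2). For batch size $b$, their second moments are at most $r\varsigma^2s^2$, $n\Xi^C\varsigma^2/b$, and $\tau^2(1+\Lambda_1^2)$, respectively. The hypotheses therefore give $\mathrm E|Y|^2\le C\varsigma^2s^2$.

The matrix $H^{\mathsf T}B$ has the law of $\varsigma(H^{\mathsf T}H)^{1/2}$ times an $r\times r$ standard Gaussian matrix. Each of the following events thus has probability at least $0.99$:

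$$
|A|\le\Lambda_1,\qquad|Y|\le C\varsigma s,\qquad\sigma_{\min}(H^{\mathsf T}B)\ge\varsigma\mu_1/C.
$$

The new matrix $W=\operatorname{polar}(-G^W)$ satisfies $(I-WW^{\mathsf T})G^W=0$. On these events,

$$
|(I-WW^{\mathsf T})W_1|\le|Y(H^{\mathsf T}B)^{-1}|\le Cs/\mu_1.
$$

Now apply (2.1). ∎

**Proof of Theorem 3.3.** Set $\alpha=1/(2C_1+C_2+1)$ and $c_\star=\alpha^2$. Put $\delta_l=\alpha\rho_l$ and $s_l=\Lambda_l\delta_l^2=c_\star\mu_l\rho_l$.

Extend the hierarchy beyond $L$ by repeating $f_L$, $g_L$, $W_L$, $\mu_L$, and $\zeta_L$, while continuing to halve $\rho_l$. Stop at the first $L'\ge L$ with $s_{L'}<2(\zeta_L+\varepsilon)$. Every added level has $s_l\ge\zeta_L+\varepsilon$, so the extended hierarchy satisfies Assumption 2.1. Training on the added levels is training on $f_L$ with new step sizes.

For $l\le L'$ we have $\rho_l\ge\Gamma^{-2}$ and $\Gamma^{-1}\le\Lambda_l\le\Gamma^3$. Choose $K=\lceil\sqrt{C_0}/\delta_{L'}\rceil$ and $p=0.07/L'$. Then $L'=O(\log\Gamma)$, and every $\Xi$ occurring below is at most $\Gamma^C$.

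We claim that level $l$ starts with

$$
|A|\le5C_0\Lambda_l,\qquad\operatorname{dist}(W,W_l)\le\delta_l.
$$

For $l=1$, this follows from Lemma 3.2 with $s=s_1$, because $C_2\alpha^2\le\alpha$. If the claim holds at level $l$, then Theorem 3.1 and (A2) give

$$
|A|\le10C_0\Lambda_l\le5C_0\Lambda_{l+1},\qquad
\operatorname{dist}(W,W_{l+1})\le C_1\alpha^2\rho_l+\alpha^2\rho_{l+1}\le\delta_{l+1}.
$$

The total failure probability is at most $0.03+L'p=0.1$. The final error is at most $C_1s_{L'}\le2C_1(\zeta_L+\varepsilon)$. Replacing $\varepsilon$ by $\varepsilon/(2C_1)$ proves the theorem. Larger batches only reduce the variances used in the proofs. ∎

**Proof of Corollary 4.1.** Let $b_l=|P_lw|\in[1,2]$, $W_l=P_lw/b_l$, and $g_l(z)=U_l(\cdot-b_lz)$. Then $f_l(v)=g_l(W_l^{\mathsf T}v)$, and

$$
|g_l|\le a_l,\qquad a_l/\lambda\le|g_l'|\le2a_l,\qquad|g_l''|\le4\cdot2^la_l.
$$

This proves (A1), with $\rho_l=e^{-8}2^{-l-2}/\lambda$.

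Normalization is $1$-Lipschitz outside the unit ball, so $|W_l-W_{l-1}|\le\beta2^{-l}$. Thus (A2) holds with $\beta_\star=c_\star e^{-8}/4$. Finally,

$$
|\mathrm Eg_1'|^2=b_1^2\sum_{|k|\le2}k^2|\widehat U_1(k)|^2e^{-k^2b_1^2}\ge e^{-16}|U_1'|^2\ge\mu_1^2,
$$

which is (A3). ∎

### A.4. Lower bounds and the number of levels

**Lemma A.2.** Let $y$ be uniform on the unit sphere of an $m$-dimensional subspace of $\mathbb R^n$, where $m\ge3$.

(a) Let $U$ be a trigonometric polynomial with no modes $|k|<k_0$. For fixed $w_0$ and $a>0$, put $f_y(v)=U(\cdot-(w_0+ay)\cdot v)$. Then every fixed $\phi\in L^2$ satisfies

$$
\mathrm E_y\langle\phi,f_y\rangle^2\le\kappa(ak_0)\,\|\phi\|^2|U|^2.
$$

(b) Let $\Phi(v,t)$ be measurable and $2\pi$-periodic in $t$, with $|\Phi(v,t)|\le F(v)$ and $\|F\|\le1$. Let $\bar\Phi$ be its mean over independent Gaussian $v$ and uniform $t$. Then, for $\gamma>0$,

$$
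\mathrm E_y\big(\mathrm E_v\Phi(v,\gamma\,y\cdot v)-\bar\Phi\big)^2\le\kappa(\gamma).
$$

**Proof.** Both statements are trivial when the argument of $\kappa$ is less than one, since then $\kappa\ge4$. We assume that it is at least one.

Let $y'$ be an independent copy of $y$. Put $D=|y-y'|$ and $h(\gamma)=\mathrm E\,e^{-\gamma^2D^2/2}$. Define $\mathcal T\phi(y)=\mathrm E_v[\phi(v)e^{i\gamma y\cdot v}]$. The operator $\mathcal T\mathcal T^*$ has the nonnegative kernel $e^{-\gamma^2|y-y'|^2/2}$, whose row integrals equal $h(\gamma)$. Schur's test gives

$$
\mathrm E_y\big|\mathrm E_v[\phi(v)e^{i\gamma y\cdot v}]\big|^2\le h(\gamma)\|\phi\|^2. \tag{A.9}
$$

The standard spherical cap bound is $\Pr(D\le t)\le t^{m-1}$ for $t\le1$. Summing over dyadic ranges gives $\mathrm E[D^{-1}1_{D\le1/2}]\le16\cdot2^{-m}$. For $x>0$, comparison with an integral gives $\sum_{j\ge1}e^{-j^2x^2/2}\le\sqrt\pi\,e^{-x^2/4}/x$. Hence, for $\gamma\ge1$,

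$$
\sum_{j\ne0}h(j\gamma)\le2\sqrt\pi\big(2e^{-\gamma^2/16}+16\cdot2^{-m}\big)\le\kappa(\gamma). \tag{A.10}
$$

For (a), expand $\phi(v)$ in spatial Fourier modes $\phi_k(v)$. By (A.9) and Minkowski's inequality, the root mean square of $\langle\phi,f_y\rangle$ is at most $\sum_k|\widehat U(k)|\,h(ak)^{1/2}\|\phi_k\|$. For $|k|\ge k_0$ we have $h(ak)\le h(ak_0)\le\kappa(ak_0)$. The Cauchy–Schwarz inequality proves (a).

For (b), suppose first that $\Phi=\sum_j\Phi_j(v)e^{ijt}$ is a finite sum. The root mean square in question is at most $\sum_{j\ne0}h(j\gamma)^{1/2}\|\Phi_j\|$. By Parseval's identity and (A.10), this is at most $\kappa(\gamma)^{1/2}$.

In general, take Fejér means in $t$. They have the same bound $F$ and the same mean, and they converge for almost every $t$. For almost every $v$, the random variable $y\cdot v$ has a density. Thus the means converge at $(v,\gamma y\cdot v)$ for almost every $(v,y)$. Dominated convergence completes the proof. ∎

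**Proof of Theorem 4.2.** (a) Let $l<l'$ attain $Q$, and put $y=y_{l+1}$ and $\gamma=\beta Q/2$. Condition on the learner's randomness and on all other $y_j$.

The levels $j\le l$ do not depend on $y$. By (4.2), a level $j\ge l'$ depends on $y$ only through the phase $2^{j-l'}\gamma\,y\cdot v$. No level of $S$ lies strictly between $l$ and $l'$. Every query therefore has the form $\Phi(v,\gamma y\cdot v)$ of Lemma A.2(b).

Answer a query by $\bar\Phi$ whenever this is valid, and by its true value otherwise. Consider the reference run in which every answer is $\bar\Phi$. Its queries and its output do not depend on $y$. By Chebyshev's inequality, the actual run differs from it with probability at most $q\kappa(\gamma)/\tau^2$.

Apply Lemma A.2(a) to the reference output, with $k_0=\omega$ and $a=\beta2^{-l-1}$. Since $ak_0\ge\gamma$, its correlation with $f_L$ exceeds $\tau'$ times its norm with probability at most $\kappa(\gamma)/\tau'^2$. This proves the displayed bound.

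If $|\langle\hat f,f_L\rangle|\le\frac12\|\hat f\|$, then $\|\hat f-f_L\|^2\ge3/4$. Success thus requires $(q/\tau^2+4)\kappa(\gamma)\ge1/2$. Since $q/\tau^2\ge4$, the cost bound follows.

(b) Start with $\hat w=0$ at $l=0$, and visit the levels of $S$ in order. We maintain $|\hat w-P_lw|\le2^{-l}$. At the next level $l'$, the vector $d=2^{l'}(\hat w-P_{l'}w)$ satisfies $|d|\le2Q$.

Multiplying the $2^{l'}$-th Fourier coefficient of $f_{l'}(v)$ by $\sqrt2\exp(i2^{l'}\hat w\cdot v)$ gives $e^{id\cdot v}$. We can therefore make the $n+1$ queries

$$
\mathrm E\cos(d\cdot v)=e^{-|d|^2/2},\qquad\mathrm E[v_j\sin(d\cdot v)]=d_je^{-|d|^2/2}.
$$

With tolerance $\tau=e^{-3Q^2}/\sqrt n$, the ratios of the answers give an estimate $\hat d$ with

$$
|\hat d-d|\le2(\sqrt n+2Q)\,\tau e^{2Q^2}\le\tfrac12,
$$

where we used $Q\ge2$. Replace $\hat w$ by $\hat w-2^{-l'}\hat d$. Then $|\hat w-P_{l'}w|\le2^{-l'-1}$.

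After level $L$, return (4.2) with $l=L$ and with $\hat w$ in place of $w$. Its squared error is $2-2e^{-\omega^2|\hat w-w|^2/2}\le1/4$. At most $L(n+1)$ queries were made. ∎

**Proof of Corollary 4.3.** Every set of $k$ levels containing $L$ has $Q\ge\omega^{1/k}$. The levels $\lceil jL/k\rceil$, $1\le j\le k$, have $Q\le2\omega^{1/k}$. Since $Ln(n+1)\le\omega^8$, Theorem 4.2 gives the two bounds in (a). They show that polynomial cost is possible exactly when $\omega^{2/k}=O(\log\omega)$. Adding level $L$ to a set that lacks it changes the count by only one.

For (b), the learner for $\mathsf{NN}_l$ uses only the levels $l-1$ and $l$. Its largest refinement ratio is at least $2^{\max(l-1,L-l)}\ge\sqrt{\omega/2}$. Let $B$ bound the norms of the networks, and let $T$ bound the costs of the learners.

Apply Theorem 4.2(a) to each learner with $\tau'=1/(3LB)$. Outside an event of probability at most

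$$
L\,(T+9L^2B^2)\,\kappa\big(\beta\sqrt{\omega/8}\big),
$$

the sum has correlation at most $1/3$ with $f_L$, and hence error at least $2/3$. Success requires the displayed quantity to be at least $1/2$. This proves (b). ∎

**Proof of Theorem 4.4.** Condition on everything except $y_{l+1}$. The function $\hat f$ then lies in a fixed subspace of dimension at most $MN+1$. Apply Lemma A.2(a) to each element of an orthonormal basis, with $a=\beta2^{-l-1}$ and $k_0=\omega$. The projection of $f_L$ onto the subspace has expected squared norm at most $(MN+1)\kappa(\beta2^{L-l-1})$. Since $\|f_L\|=1$, the result follows. ∎

**Proof of Theorem 4.5.** We use the theorem of Bruna, Regev, Song, and Tang [6], rescaled to standard Gaussians. Let $y$ be a uniform unit vector in $\mathbb R^d$, let $\gamma=\sqrt{8\pi d}$, and let $\sigma$ be any fixed negative power of $d$. Consider independent samples

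$$
(v',t),\qquad v'\sim\mathcal N(0,I_d),\qquad t=\gamma\,y\cdot v'+\sigma\xi\pmod{2\pi},\qquad\xi\sim\mathcal N(0,1). \tag{A.11}
$$

Their theorem states that a polynomial-time algorithm distinguishing these from samples with $t$ uniform and independent of $v'$ yields a polynomial-time quantum algorithm for GapSVP with a polynomial approximation factor. In their normalization, the frequency here is $2\sqrt d$.

Suppose that the learner in the statement exists. Given $d$, take the least $L$ with $\beta\omega^a/2\ge\gamma$. Then $\omega$ is polynomial in $d$, and $d\le m$. Choose $\sigma\le\tau/(4\omega d)$.

Let the learner select $S$, and let $l<l'$ attain $Q(S)$. Embed $\mathbb R^d$ isometrically in the range of $P_{l+1}-P_l$. The coupling $w=\bar w+\gamma2^{-l'}y$ belongs to $\mathcal W_\beta$.

Extend each $v'$ to a standard Gaussian $v\in\mathbb R^n$ using fresh coordinates. The labels at levels $j\le l$ can be computed exactly without knowing $y$. For $j\ge l'$, supply

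$$
u_j(x)=\sqrt2\cos\big(2^j(x-\bar w\cdot v)-2^{j-l'}t\big).
$$

Under (A.11), $|u_j-f_j(v)|\le\omega\sigma|\xi|$. Replacing the labels by exact ones whenever $|\xi|>d$ would give an admissible sample distribution. This replacement changes a polynomial-length run with negligible probability.

Run the learner, stopping it at its time bound and projecting its output values onto the unit ball. Then average $\hat f(v)\cdot u_L$ over $\lceil d/\tau^2\rceil$ fresh samples. Under (A.11), with probability at least $\tau/2$ over the run, the mean of this statistic is at least $\tau-\omega\sigma\ge3\tau/4$. If $t$ is uniform, its mean is zero for every $\hat f$.

Repeat the whole procedure $\lceil d/\tau\rceil$ times, and accept if some average exceeds $\tau/2$. By Hoeffding's inequality, this distinguishes the two cases with probability tending to one, contrary to the assumption.

It remains to derive the two consequences. A set of at most $k$ levels has $Q\ge\omega^{1/(k+1)}$. An output with error at most $1/2$ still has such error after its values are projected onto the unit ball, and then has correlation at least $1/2$ with $f_L$.

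For ML2MC with outputs bounded by $B$, select one of its $L$ learners uniformly and divide that learner's output by $B$. If the sum has error at most $1/2$ with probability $1/2$, this gives correlation at least $1/(2LB)$ with probability at least $1/(2L)$. The selected learner has $Q\ge\sqrt{\omega/2}$. In both cases we obtain an excluded algorithm after increasing $b$ if necessary. ∎

**Proof of Theorem 4.6.** Here $P_lw=w$ for all $l$. For $l>l_0$, the function $f_l-f_{l-1}$ has the form in Lemma A.2(a), with $a=1$, $k_0=2^{l_0}$, and $|U|\le1$. So does $f_L-f_{l_0}$.

Answer each query by zero whenever this is valid. The output $\hat f=\sum_{l>l_0}\mathsf{NN}_l$ of the run with all answers zero does not depend on $w$. By Chebyshev's inequality, outside an event of probability $(q+1)\tau^{-2}\kappa(2^{l_0})$, this is the actual output and

$$
|\langle\hat f,f_L-f_{l_0}\rangle|\le\tau\|\hat f\|\,\|f_L-f_{l_0}\|.
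$$

Its squared error is then at least

$$
(1-\tau^2)\|f_L-f_{l_0}\|^2\ge\frac34\sum_{\substack{2^{l_0}<k\le2^{l_0+1}\\k\text{ odd}}}\frac8{\pi^2k^2}\ge\frac{3\cdot2^{-l_0}}{4\pi^2}>\frac{2^{-l_0}}{16}.\qquad∎
$$
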